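# How an indifferent enemy proves the witness paradox

Claude

*Autonomous unpublished manuscript*

**Abstract.** Falco's witness paradox says that a silent team can draw the truth from a hostile observer by committing to underuse it. The theorem treats three orders of play: the team commits, the observer commits, or both move together. For its Gaussian model with additive squared-error loss, we obtain all three from one quadratic identity and the rule for updating a normal prior. The identity shows that a certain team policy leaves the observer indifferent among all reports. That policy therefore also caps what the observer can earn from any channel, and a channel that reaches the cap solves all three games. No separate optimization over channels or search for an equilibrium is needed. As in the original, ties under team commitment go to the team. We also prove the theorem's one non-Gaussian assertion, for finite games under the original four assumptions.

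**Significance Statement.** Deciding how best to hide and deciding how best to listen look like different problems. In the Gaussian witness game, each side's solution certifies the other's. The exact value of commitment can then be checked by expanding a square.

---

The good fighters of old, according to Sun Tzu, "first put themselves beyond the possibility of defeat" (1). The advice also suggests a method of proof. A plan that leaves the enemy the same payoff whatever it does spares us from examining its options one by one.

Picture sentries who cannot confer, each with a rough estimate of the same quantity. An adversary knows the quantity and reports it. It enjoys their errors but pays for its own inaccuracy. Suppose the sentries fix their trust so that every lie gains the adversary exactly what it costs. Truth is then as good as any lie, and no scheme of concealment, however elaborate, does better against them.

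We use this observation to prove the witness paradox, Theorem 4 of Falco (2). We first give the game and the one inequality that links its orders of play. We then prove the theorem and add two short supplements: the optimal channel is unique, and the companion welfare theorem follows from the same argument.

### The witness game

**Definition 1 (Game).** Nature draws a state $s$. Each of $N$ members sees a private observation $o_i$, and a witness sees $\varphi(s)$. The witness takes a public action $w$, after which member $i$ chooses $a_i$ from $(o_i,w)$. Everyone may randomize, independently of the state and of one another. The team earns $u_T(a,s)$ and the witness earns $\kappa u^0(w,\varphi)-\psi u_T(a,s)$, with $\kappa,\psi>0$ and $\theta=\kappa/\psi$. The witness is *honest* when it plays the maximizer $b(\varphi)$ of $u^0$. Its *regret* is $d(w,\varphi)=u^0(b(\varphi),\varphi)-u^0(w,\varphi)$.

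Fix a team policy $\pi$. Let $L_\pi(w,\varphi)\ge0$ be the team's expected shortfall from its full-information payoff when type $\varphi$ plays $w$. The witness maximizes
$$j_\pi(w,\varphi)=L_\pi(w,\varphi)-\theta d(w,\varphi).$$
For a witness strategy, or *channel*, $\sigma$, write $L(\pi,\sigma)$, $H(\sigma)$ and $J(\pi,\sigma)$ for the expectations of $L_\pi$, $\theta d$ and $j_\pi$. If $\sigma$ is a best response to $\pi$, then every channel $\tau$ with $H(\tau)<\infty$ satisfies
$$L(\pi,\sigma)=H(\sigma)+J(\pi,\sigma)\ \ge\ H(\sigma)+J(\pi,\tau).\tag{1}$$

**Definition 2 (Orders of play).** A *common witness equilibrium* (CWE) minimizes $L(\pi,\sigma)$ over pairs in which $\sigma$ is a best response to $\pi$. Under *witness commitment*, the witness chooses $\sigma$ first and the team then minimizes $L$. In a *team-optimal equilibrium*, $\sigma$ is a best response to $\pi$, and $\pi$ minimizes $L(\cdot,\sigma)$ over all policy profiles. A channel is *fully revealing* if $w$ determines $\varphi$.

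*Finite games.* Here all sets are finite and all states have positive probability. The assumptions of ref. 2 are:

- **(A1)** The full-information optimum is unique and has the form $a_i=a_i^*(\varphi,o_i)$.
- **(A2)** The favorite action $b(\varphi)$ is unique, and $b$ is injective.
- **(A3)** The public signal depends only on $w$, and the witness's randomization is independent of the observations given $\varphi$. Definition 1 builds this in.
- **(A4)** Each private observation has positive probability under each $\varphi$.

Let $L(\varphi'\mid\varphi)$ be the shortfall at type $\varphi$ when members play $a_i^*(\varphi',o_i)$. The threshold is
$$\lambda^*=\max_{\varphi\ne\varphi'}\frac{L(\varphi'\mid\varphi)}{d(b(\varphi'),\varphi)}.$$

*The Gaussian team.* Here $\varphi\sim\mathcal N(0,1/\alpha)$, and member $i$ sees $x_i=\varphi+\varepsilon_i$ with independent noise $\varepsilon_i\sim\mathcal N(0,1/\gamma)$. Payoffs are $u_T=-\sum_i(a_i-\varphi)^2$ and $u^0=-\frac12(w-k\varphi)^2$, with $k\neq0$. Call $q=w/k$ the *report* and put $\rho=2N/(\theta k^2)$. Being below the threshold means $\rho>1$. In this model we measure $L$, $H$, $J$ and $j$ per member, so
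$$j_\pi(q,\varphi)=L_\pi(q,\varphi)-(q-\varphi)^2/\rho .$$

### What existing theory already explains

The theorem and its optimal strategies are Falco's. The noisy rule below is that of his Theorem 6 with no discount, and its deterministic version comes from his Theorem 5. He observes that the witness is indifferent, compares the team's loss with the witness's concealment value, and sketches the honesty argument we use for finite games.

The method is the classical one of finding a Bayes rule with constant risk (3, 4). The channel is the Gaussian test channel of rate-distortion theory (5). Committed underuse of manipulable data appears in Frankel and Kartik (6). Kattwinkel and coauthors connect indifference in mechanisms to zero-sum games (7).

Our contribution is to let the team's indifference identity solve the witness's problem too. Falco refers witness commitment to a separate supplementary lemma (Lemma S3). The standard approach to such a problem bounds the estimation error under an arbitrary channel, using the extremality of Gaussian inputs (8), and then optimizes the distortion. Both steps disappear here, and the simultaneous equilibrium is read off the same identity. We could not consult the supplement to ref. 2, so this comparison rests on its main text. No result of that paper is used below.

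## Results

### The witness paradox

For the Gaussian team with $\rho\ge1$, set
$$r=\frac1{\sqrt\rho},\qquad u=\min\Big\{\frac{\sqrt\rho-1}{\gamma},\frac1\alpha\Big\},\qquad z=\frac1{1+\gamma u},\qquad c=\frac{r^2}{z}.$$

- In the *first regime*, $\sqrt\rho\le1+\gamma/\alpha$, we have $c=r=z$.
- In the *second regime*, $\sqrt\rho>1+\gamma/\alpha$, we have $u=1/\alpha$, $z=\alpha/(\alpha+\gamma)$ and $c=(\alpha+\gamma)/(\rho\alpha)$, with $c<r<z$.

Let $\pi^*$ be the policy
$$a_i=(1-z)x_i+\big(c+\sqrt{r^2-c^2}\,\zeta_i\big)q .\tag{2}$$
The $\zeta_i$ are private fair signs. If $N\ge2$, they may instead be constants with average $0$ and average square $1$, such as $\sqrt{N/2},-\sqrt{N/2},0,\dots,0$. Let $\pi^\circ$ be the linear policy obtained by deleting the $\zeta_i$ term.

*Skepticism with trust $t$* is the rule $a_i=(1-t)x_i+tq$. In the first regime, both $\pi^*$ and $\pi^\circ$ are skepticism with trust $r$. In the second, $\pi^*$ keeps the weight $\gamma/(\alpha+\gamma)$ that a member would put on $x_i$ without a report, and spreads its trust around $c$.

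For $0\le v\le1/\alpha$, let $\sigma_v$ be the channel that shrinks the truth and adds independent noise:
$$q=(1-\alpha v)\varphi+\xi,\qquad \xi\sim\mathcal N\big(0,\,v(1-\alpha v)\big).\tag{3}$$
For $\rho>1$, write $M=\sqrt\rho/(\sqrt\rho-1)=1/(1-r)$.

**Theorem 1 (Witness paradox).**

**(a)** *Both move at once.* No team-optimal equilibrium is fully revealing, either in a finite game with (A1)–(A4) and $\theta<\lambda^*$, or in the Gaussian team with $\rho>1$. In the latter, $(\pi^\circ,\sigma_u)$ is a linear Nash equilibrium with the outcome in (c).

**(b)** *The team commits.* In the Gaussian team with $\rho>1$, the policy $\pi^*$ and an honest witness form a CWE. The loss per member is
$$\ell^*=\max_{0\le v\le1/\alpha}\Big[\frac{v}{1+\gamma v}-\frac v\rho\Big]=\begin{cases}\dfrac1{M^2\gamma}&\text{in the first regime,}\\[2ex]\dfrac1{\alpha+\gamma}-\dfrac1{\rho\alpha}&\text{in the second.}\end{cases}$$
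This equals the witness-commitment loss minus $\theta$ times the committed witness's expected regret, both taken per member. If $\sqrt\rho<1+\gamma/\alpha$, skepticism with trust $r$ is the only optimal policy, up to null sets. In every CWE the witness is honest but also has a dishonest best response. Skepticism with any trust $t\in[0,r)$ makes honesty strictly best.

**(c)** *The witness commits.* In the Gaussian team, the honest report is optimal if $\rho\le1$, and $\sigma_u$ is optimal if $\rho>1$. The latter leaves each member with precision $M\gamma$ if $\sqrt\rho<1+\gamma/\alpha$, and otherwise conceals everything.

*Proof.* We make two computations, valid for $\rho\ge1$, and read the three parts from them.

*Step 1: Against $\pi^*$, all reports tie.* Write $C_i$ for the coefficient of $q$ in Eq. 2, so that $a_i-\varphi=(1-z)\varepsilon_i+C_iq-z\varphi$. Averaged over members and signs, $C_i$ has mean $c$ and mean square $r^2$. Hence
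$$L_{\pi^*}(q,\varphi)=(1-z)^2/\gamma+z^2\varphi^2-2zc\,q\varphi+r^2q^2 .$$
Since $zc=r^2$, subtracting $r^2(q-\varphi)^2$ removes $q$. For $\pi^\circ$, the only change is that the mean square is $c^2$. Thus
$$j_{\pi^*}(q,\varphi)=\frac{(1-z)^2}{\gamma}+(z^2-r^2)\varphi^2,\qquad j_{\pi^\circ}=j_{\pi^*}-(r^2-c^2)q^2.\tag{4}$$
Every channel therefore earns the same amount against $\pi^*$:
$$J(\pi^*,\sigma)=\ell^*:=(1-z)^2/\gamma+(z^2-r^2)/\alpha.\tag{5}$$
Substituting $z$ gives the two closed forms in (b).

*Step 2: Against $\sigma_u$, the policy $\pi^*$ is a best reply.* Under $\sigma_v$, both $\operatorname{Var}q$ and $\operatorname{Cov}(q,\varphi)$ equal $1/\alpha-v$. So $\varphi-q$ is $\mathcal N(0,v)$ and independent of $q$, and $H(\sigma_v)=v/\rho$. Updating the prior $\mathcal N(q,v)$ on $x_i$ gives
$$\text{mean }\ \frac{\gamma v\,x_i+q}{1+\gamma v},\qquad\text{variance }\ \frac{v}{1+\gamma v}.$$
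The team minimizes its loss exactly when every member plays this mean almost surely.

At $v=u$ the mean is $(1-z)x_i+zq$. Both $\pi^*$ and $\pi^\circ$ play it: in the first regime because $C_i=c=z$, and in the second because $q=0$. Consequently, for every $\pi$,
$$J(\pi,\sigma_u)\ \ge\ J(\pi^*,\sigma_u)=\ell^*,\tag{6}$$
with equality only if $a_i=(1-z)x_i+zq$ almost surely under $\sigma_u$.

*Part (c).* Let $\rho\ge1$. The team's best reply to any channel has loss no greater than that of $\pi^*$. By Eq. 5, the committed witness earns at most $\ell^*$, and by Eq. 6 the channel $\sigma_u$ earns it. The posterior variance is $u/(1+\gamma u)=(1-z)/\gamma$, which is $1/(M\gamma)$ in the first regime when $\rho>1$. If $\sqrt\rho\ge1+\gamma/\alpha$, then $u=1/\alpha$ and the report is constant.

For $\rho\le1$, the rule $a_i=q$ holds the witness to $(1-1/\rho)\,\mathbb E(q-\varphi)^2\le0$, and honesty earns $0$.

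*Part (b).* If $\sigma$ is a best response to $\pi$, Eqs. 1 and 6 give
$$L(\pi,\sigma)\ \ge\ H(\sigma)+J(\pi,\sigma_u)\ \ge\ \ell^*.\tag{7}$$
Honesty is a best response to $\pi^*$ by Eq. 4. It has $H=0$, so its loss is $J=\ell^*$. This pair is therefore a CWE.

Part (c) showed that $\ell^*$ is the committed witness's optimal value of $L-H$, which is the stated accounting identity. By Step 2, $\sigma_v$ earns that witness $v/(1+\gamma v)-v/\rho$. Since $\sigma_u$ is optimal, $\ell^*$ is the maximum of this expression.

In any CWE, Eq. 7 holds with equality throughout. So $H(\sigma)=0$, the dishonest channel $\sigma_u$ is also a best response, and Eq. 6 is an equality. When $\sqrt\rho<1+\gamma/\alpha$, we have $0<u<1/\alpha$, so $(x_i,q)$ has a positive density on $\mathbb R^2$ under $\sigma_u$. The equality case of Eq. 6 then forces skepticism with trust $r$ almost everywhere.

Finally, trust $t$ gives $j=(1-t)^2/\gamma-(r^2-t^2)(q-\varphi)^2$. For $0\le t<r$, the only maximizer is $q=\varphi$.

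*Part (a).* By Step 2, $\pi^\circ$ is a best reply to $\sigma_u$. By Eq. 4, the witness's best reports against $\pi^\circ$ are all reports in the first regime and $q=0$ in the second. Either way $\sigma_u$ is a best response, so the pair is a Nash equilibrium.

A fully revealing team-optimal equilibrium would have $L=0$, because members could implement the full-information optimum. In the Gaussian team this contradicts Eq. 7, as $\ell^*>0$.

In a finite game, suppose that $\sigma$ is a best response to $\pi$ and $L(\pi,\sigma)=0$. Each type can secure $j_\pi\ge0$ by honesty, so Eq. 1 forces $H(\sigma)=0$ and $\max_w j_\pi(w,\varphi)=0$ for every $\varphi$. By (A2) the witness is honest. By (A1), member $i$ then answers $b(\varphi')$ with $a_i^*(\varphi',o_i)$, and by (A4) it does so at every $o_i$. Hence
$$0\ \ge\ j_\pi(b(\varphi'),\varphi)=L(\varphi'\mid\varphi)-\theta\,d(b(\varphi'),\varphi)$$
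for all $\varphi\neq\varphi'$. This says $\theta\ge\lambda^*$, a contradiction. $\square$

The proof also explains why commitment recovers exactly the cost of hiding. Against $\pi^*$, the witness receives $\ell^*$ whatever it does, so each unit it spends on hiding appears as one more unit of team loss. Honesty spends nothing.

### The optimal channel is unique

Theorem 1 exhibits an optimal channel. There is no other, so the precision and regret in its statement are unambiguous. We use a familiar characteristic-function argument for linear conditional means (9).

**Proposition 1 (Uniqueness).** In the Gaussian team, the committed witness's optimal channel is unique up to null sets.

*Proof.* For $\rho<1$, the bound in part (c) is strict for every dishonest channel. Let $\rho\ge1$ and let $\sigma$ be optimal, so that $\mathbb Eq^2<\infty$. By Eq. 4,
$$\ell^*=\min_\pi J(\pi,\sigma)\le J(\pi^\circ,\sigma)=\ell^*-(r^2-c^2)\,\mathbb Eq^2 .$$
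In the second regime this forces $q=0$. In the first it makes $\pi^\circ$ a best reply, so $(1-r)x_1+rq=\mathbb E[\varphi\mid x_1,q]$.

Put $e=\varphi-q$ and $F(p,t)=\mathbb E\exp(\mathrm ipq+\mathrm ite)$. The estimation error $(1-r)\varepsilon_1-re$ is orthogonal to $\exp(\mathrm ipq+\mathrm it(e+\varepsilon_1))$, which is a function of $(x_1,q)$. Since $\varepsilon_1$ is normal and independent of $(q,e)$, this orthogonality reads
$$r\,\partial_tF=-(1-r)\,tF/\gamma,\qquad\text{that is,}\qquad\partial_tF=-utF.$$
Thus $F(p,t)=F(p,0)\exp(-ut^2/2)$. The prior gives $F(p,p)=\exp(-p^2/2\alpha)$, which determines $F(p,0)$. The joint law of $(q,\varphi)$ is therefore unique. $\square$

### The witness first welfare theorem

Falco's Theorem 3 now takes a few lines. We read his deterrence condition (D) as follows: the team has responses to the actions outside the range of $b$ that give every type $j_\pi\le0$. It holds strictly if they give $j_\pi<0$.

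**Corollary 1 (Full-information performance).** Consider a finite game with (A1)–(A3) and (D). If $\theta\ge\lambda^*$, an honest witness and the full-information optimum form a CWE and a simultaneous equilibrium, and honesty is optimal under witness commitment. If $\theta>\lambda^*$ and (D) is strict, honesty is the witness's only optimal choice in each case. Conversely, under (A4), zero shortfall against a best-responding witness requires honesty and $\theta\ge\lambda^*$.

*Proof.* Let $\pi$ answer $b(\varphi')$ with $a_i^*(\varphi',o_i)$, and answer other actions as in (D). Then $j_\pi\le0$ everywhere, while honesty gives $L=J=0$. So each side is best-responding, no commitment improves on zero loss, and no channel earns a committed witness more than $0$. Under the strict hypotheses, $j_\pi<0$ at every dishonest action. The converse is the last paragraph of the proof of Theorem 1. $\square$

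### Scope and open questions

Like the original theorem, the Gaussian results assume additive loss with no coordination penalty, and exact attainment under team commitment needs favorable ties. Policies and channels are otherwise arbitrary, including nonlinear and privately randomized ones. We do not classify the optimal policies in the second regime. Nor do we address Falco's open problem of the best deterministic rule for a single uninformed member.

## Discussion

*For a designer of teams,* Eq. 2 reduces the task to matching two moments. Given the weight $1-z$ on the private signal, trust should have mean $1/(\rho z)$ and mean square $1/\rho$. It makes no difference whether coins or differences among members supply the spread.

*For a game theorist,* the three orders of play share the zero-sum game with payoff $J=L-H$. Against a fixed channel, the team ranks policies by $J$ and by $L$ in the same way, since $H$ does not depend on its choice. Equations 5 and 6 say that $(\pi^*,\sigma_u)$ is a saddle point of that game. The committed team attains its value as a true loss because honesty is among the tied reports.

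## Materials and Methods

Strategies are measurable, and a best response maximizes $j_\pi$ for almost every type. The best responses we construct do so for every type. At a best response $j_\pi\ge0$, so the equality in Eq. 1 involves only nonnegative terms and needs no integrability assumption. A channel with $H=\infty$ gives a committed witness payoff $-\infty$, because the team can hold its loss to $1/\alpha$ by playing $0$. No numerical computation is used.

## References

1. Sun Tzu, *The Art of War*, L. Giles, Transl. (Luzac, London, 1910), chap. IV, v. 1.
2. G. Falco, How a group that cannot communicate knows itself by its enemy. arXiv:2610.40835 (2026).
3. J. L. Hodges Jr., E. L. Lehmann, Some problems in minimax point estimation. *Ann. Math. Stat.* 21, 182–197 (1950).
4. T. S. Ferguson, *Mathematical Statistics: A Decision Theoretic Approach* (Academic Press, 1967), section 2.11.
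5. T. M. Cover, J. A. Thomas, *Elements of Information Theory* (Wiley, ed. 2, 2006), chap. 10.
6. A. Frankel, N. Kartik, Improving information from manipulable data. *J. Eur. Econ. Assoc.* 20, 79–115 (2022).
7. D. Kattwinkel, A. Niemeyer, J. Preusser, A. Winter, Eliciting information from opposing factions. arXiv:2205.10910 (version of December 2026).
8. D. Guo, Y. Wu, S. Shamai, S. Verdú, Estimation in Gaussian noise: Properties of the minimum mean-square error. *IEEE Trans. Inf. Theory* 57, 2371–2385 (2011).
9. E. Akyol, K. Viswanatha, K. Rose, On conditions for linearity of optimal estimation. *IEEE Trans. Inf. Theory* 58, 3497–3508 (2012).
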